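\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\I}{\mathrm{I}}
\renewcommand{\H}{\mathrm{H}}

\begin{document}

\title[A short proof of $L^1$--stability for LSI]{A short proof of $L^1$--stability for the logarithmic Sobolev inequality under a second moment bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the Indrei--Kim $L^1$--stability theorem for the Gaussian logarithmic Sobolev inequality, which concerns centered probability measures with bounded second moment. The proof applies the Cauchy--Schwarz inequality twice to the remainder in the classical semigroup argument. For the same class of measures, it gives $L^1$, $W^{1,1}$, and $W_1$ estimates in every dimension, with explicit constants and the optimal exponent $\frac12$.
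\end{abstract}
\maketitle

\section{Introduction}

Let $d\gamma=(2\pi)^{-\frac n2}e^{-\frac{|x|^2}{2}}dx$ be the standard Gaussian measure on $\R^n$. Throughout, $d\mu=fd\gamma$ is a probability measure with $\sqrt f\in W^{1,2}(\R^n,d\gamma)$, and $v=\nabla f/f$, which is defined $\mu$-almost everywhere. In terms of the Fisher information and the entropy,
\[
\I(f)=\int|v|^2d\mu=4\int|\nabla\sqrt f|^2d\gamma,
\qquad
\H(f)=\int f\log f\,d\gamma,
\]
the logarithmic Sobolev inequality (LSI) of Gross \cite{Gross} says that the deficit
\[
\delta(f)=\frac12\I(f)-\H(f)
\]
is nonnegative. By a theorem of Carlen \cite{Carlen}, it vanishes exactly when $\mu$ is a translate of $\gamma$. The stability problem asks whether a centered measure with small deficit must be close to $\gamma$.

Write $\cP_2^M(\R^n)$ for the set of probability measures with $\int|x|^2d\mu\le M$. Indrei and Kim \cite[Theorem 1.1]{IK} proved that centered measures in $\cP_2^M(\R)$ satisfy
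\begin{equation}\label{eq:IK}
\|f-1\|_{L^1(d\gamma)}\le C_M\,\delta^{\frac14}(f).
\end{equation}
The purpose of this note is to give a short proof of \eqref{eq:IK}, in the following stronger form.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and let $fd\gamma\in\cP_2^M(\R^n)$ be centered. Then
\[
\|f-1\|_{L^1(d\gamma)}\le\sqrt{\pi(M+4)}\;\delta^{\frac12}(f).
\]
In particular, \eqref{eq:IK} holds in every dimension with $C_M=(4\pi(M+4))^{\frac14}$.
\end{theorem}

The argument in \cite{IK} combines the remainder in the optimal transport proof of LSI \cite{CE02}, the HWI inequality, and a stability theorem for Talagrand's inequality \cite{CE17,FIL}. It is one-dimensional because it needs the Brenier map to be optimal for the linear cost as well.

Two later approaches work in $\R^n$ and, unlike ours, bound the distance to the set of optimizers without a moment constraint. Dolbeault, Esteban, Figalli, Frank, and Loss \cite{DEFFL} obtained a dimension-free $L^2$ estimate for $\sqrt f$ from competing symmetries, continuous symmetrization, and a local analysis near the optimizers. Machado and Ramos \cite{MR}, following Krist\'aly and P\^irvuceanu \cite{KP}, obtained an $L^1$ estimate from the stability of the Pr\'ekopa--Leindler inequality, which they derive from that of the Brunn--Minkowski inequality. Both \cite{DEFFL} and \cite{MR} reach the exponent $\frac12$, so the novelty in Theorem \ref{thm:main} is the proof and not the rate. No other stability theorem is used, and neither is optimal transport, symmetrization, or compactness. They are replaced by the following bound, which requires no centering or moment assumption.

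\begin{theorem}\label{thm:two}
For every probability measure $d\mu=fd\gamma$ with $\sqrt f\in W^{1,2}(\R^n,d\gamma)$,
\begin{equation}\label{eq:two}
\delta(f)\ge\iint\frac{|v(x)-v(y)|^2}{8+|x-y|^2}\,d\mu(x)d\mu(y).
\end{equation}
\end{theorem}

If $\mu$ is centered, then $v$ has mean zero, and Cauchy--Schwarz turns \eqref{eq:two} into a bound on $\int|v|d\mu=\int|\nabla f|d\gamma$. As in \cite{IK}, the last step is the $L^1$ Poincar\'e inequality for $\gamma$. The gradient bound also controls the Kantorovich--Rubinstein distance $W_1$.

\begin{corollary}\label{cor}
Let $n\ge1$ and let $fd\gamma\in\cP_2^M(\R^n)$ be centered. Then
\[
W_1(fd\gamma,d\gamma)\le\int|\nabla f|\,d\gamma\le\sqrt{2M+8}\;\delta^{\frac12}(f).
\]
\end{corollary}

Since $\min\{w,w^4\}\le w^2$ for $w\ge0$, this contains the estimate $\delta(f)\ge C\min\{W_1,W_1^4\}$ of \cite[Theorem 1.5]{IK}. For $n=1$ and the same class of measures, Indrei \cite{Indrei} bounded $\|f-1\|_{W^{1,1}(d\gamma)}$ by a multiple of $\delta^{\frac14}+\delta^{\frac34}$. He left higher dimensions open and suggested the inequality $\delta(f)\ge CW_1^2$. The optimality of his exponent is listed as an open question in \cite[\S3.2.3]{BDS}. Theorem \ref{thm:main} and Corollary \ref{cor} answer these three questions.

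\begin{remark}
If $M\ge n$, the exponent $\frac12$ cannot be increased in Theorem \ref{thm:main} or Corollary \ref{cor}. As in \cite{Indrei}, take $f_a=(1+2a)^{\frac n2}e^{-a|x|^2}$ with $a\downarrow0$. The measure $f_ad\gamma$ is centered, its second moment is less than $n$, and $\delta(f_a)=na-\frac n2\log(1+2a)\le na^2$. Testing against $\cos x_1$ shows that its $L^1$ and $W_1$ distances to $\gamma$ are at least $e^{-1/(2+4a)}-e^{-1/2}\sim e^{-1/2}a$.
\end{remark}

The proof of Theorem \ref{thm:two} starts from the semigroup proof of LSI \cite{BE,Ledoux}. The remainder in that proof is known to be an integrated conditional variance of $v$. In particular, identity \eqref{eq:exact} below is a rewriting of a formula of Eldan, Lehec, and Shenfeld \cite[Proposition 10]{ELS}, which builds on \cite{Lehec}. Other forms of the remainder were used for stability in \cite{FIL,LNP}. The step added here is to write the variance as an integral over pairs of points and to bound the resulting kernel below, independently of $f$, by the squared Hellinger affinity of two Gaussians. Such affinities are a standard tool for lower bounds in statistical estimation, but we have not found this use of them, or \eqref{eq:two}, in the literature.

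\section{Preliminaries}

Everything in this section is classical. The short derivations are included for completeness.

\subsection{Regular densities}\label{sec:reg}
Call a probability density \emph{regular} if it is the sum of a positive constant and a nonnegative function in $C_c^\infty(\R^n)$. Given $f$, choose $u_j\in C_c^\infty(\R^n)$ with $\int u_j^2d\gamma=1$ such that $u_j\to\sqrt f$ and $\nabla u_j\to\nabla\sqrt f$, both in $L^2(d\gamma)$ and almost everywhere. The densities $f_j=(1-\frac1j)u_j^2+\frac1j$ are regular and satisfy $|\nabla f_j|^2/f_j\le4|\nabla u_j|^2$. Hence
\begin{equation}\label{eq:approx}
(f_j,\nabla f_j)\to(f,\nabla f)\ \text{ a.e.\ and in }L^1(d\gamma),
\qquad
\limsup_{j\to\infty}\I(f_j)\le\I(f).
\end{equation}

\subsection{The Ornstein--Uhlenbeck semigroup}
The semigroup with generator $L=\Delta-x\cdot\nabla$ preserves $\gamma$-integrals and is given by Mehler's formula \cite[\S2.7.1]{BGL},
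\[
P_tg(z)=\int g\big(e^{-t}z+\sqrt{1-e^{-2t}}\,w\big)\,d\gamma(w)=\int k_t(x,z)g(x)\,d\gamma(x).
\]
The kernel $k_t$ is symmetric, and $k_t(x,z)d\gamma(z)$ is the Gaussian measure with mean $e^{-t}x$ and covariance $(1-e^{-2t})\mathrm{Id}$. The identity $|z-a|^2+|z-b|^2=2|z-\frac{a+b}2|^2+\frac12|a-b|^2$, with $a=e^{-t}x$ and $b=e^{-t}y$, therefore gives
\begin{equation}\label{eq:affinity}
\int\sqrt{k_t(x,z)k_t(y,z)}\,d\gamma(z)=\exp\Big(-\frac{|x-y|^2}{8(e^{2t}-1)}\Big).
\end{equation}

For regular $f$ we also have
\begin{equation}\label{eq:OU}
\nabla P_tf=e^{-t}P_t(\nabla f),
\qquad
\H(f)=\int_0^\infty\I(P_tf)\,dt.
\end{equation}
The first formula follows by differentiating under the integral sign. For the second, note that $P_tf$ stays between two positive constants, has bounded spatial derivatives, and tends to $1$ pointwise as $t\to\infty$. Thus $\H(P_tf)\to0$, and integration by parts gives $\frac{d}{dt}\H(P_tf)=\int(1+\log P_tf)LP_tf\,d\gamma=-\I(P_tf)$.

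\subsection{The $L^1$ Poincar\'e inequality}
We use it in the form
\begin{equation}\label{eq:poincare}
\|f-1\|_{L^1(d\gamma)}\le\sqrt{\frac\pi2}\int|\nabla f|\,d\gamma.
\end{equation}
Here is the proof of Maurey and Pisier \cite{Pisier}. By \eqref{eq:approx}, we may take $f$ regular. Put $x_\theta=x\sin\theta+y\cos\theta$. The map $(x,y)\mapsto(x_\theta,\partial_\theta x_\theta)$ preserves $\gamma\otimes\gamma$, so integrating $\partial_\theta f(x_\theta)$ over $[0,\frac\pi2]$ yields
\[
\|f-1\|_{L^1(d\gamma)}\le\iint|f(x)-f(y)|\,d\gamma(x)d\gamma(y)\le\frac\pi2\iint|\nabla f(x)\cdot y|\,d\gamma(x)d\gamma(y).
\]
This is \eqref{eq:poincare}, because $\int|a\cdot y|\,d\gamma(y)=\sqrt{2/\pi}\,|a|$ for $a\in\R^n$.

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We deduce the result from Theorem \ref{thm:two}, which is proved next. The function $fe^{-|x|^2/2}$ belongs to $W^{1,1}(\R^n,dx)$, so its gradient has integral zero. That is,
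\[
\int v\,d\mu=\int\nabla f\,d\gamma=\int x\,d\mu=0.
\]
Centering also gives $\iint|x-y|^2d\mu(x)d\mu(y)=2\int|x|^2d\mu\le2M$. By Cauchy--Schwarz and \eqref{eq:two},
\begin{equation}\label{eq:grad}
\begin{aligned}
\int|\nabla f|\,d\gamma=\int|v|\,d\mu
&\le\iint|v(x)-v(y)|\,d\mu(x)d\mu(y)\\
&\le\delta^{\frac12}(f)\Big(\iint(8+|x-y|^2)\,d\mu(x)d\mu(y)\Big)^{\frac12}\\
&\le\sqrt{2M+8}\;\delta^{\frac12}(f).
\end{aligned}
\end{equation}
Now \eqref{eq:poincare} gives the first assertion. The second follows from it, since $\|f-1\|_{L^1(d\gamma)}\le2$ implies $\|f-1\|_{L^1(d\gamma)}^2\le2\|f-1\|_{L^1(d\gamma)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Suppose first that $f$ is regular, so that $v$ is bounded. If $\rho$ is a positive measure of mass $m\in(0,\infty)$, expanding the square shows that
\[
\int|v|^2d\rho-\frac1m\Big|\int v\,d\rho\Big|^2=\frac1{2m}\iint|v(x)-v(y)|^2d\rho(x)d\rho(y).
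\]
Take $d\rho(x)=k_t(x,z)d\mu(x)$. Then $m=P_tf(z)$ and, by \eqref{eq:OU}, $\int v\,d\rho=e^t\nabla P_tf(z)$. Integrating against $d\gamma(z)$, we get
\[
\I(f)-e^{2t}\I(P_tf)=\frac12\iint|v(x)-v(y)|^2K_t(x,y)\,d\mu(x)d\mu(y),
\]
where
\[
K_t(x,y)=\int\frac{k_t(x,z)k_t(y,z)}{P_tf(z)}\,d\gamma(z).
\]
Multiply by $e^{-2t}$ and integrate over $t>0$. By \eqref{eq:OU} and Tonelli's theorem,
\begin{equation}\label{eq:exact}
\delta(f)=\iint|v(x)-v(y)|^2\Big(\frac12\int_0^\infty e^{-2t}K_t(x,y)\,dt\Big)d\mu(x)d\mu(y).
\end{equation}
Since $\int P_tf\,d\gamma=1$, Cauchy--Schwarz and \eqref{eq:affinity} give
\[
K_t(x,y)\ge\Big(\int\sqrt{k_t(x,z)k_t(y,z)}\,d\gamma(z)\Big)^2=e^{-\frac s4|x-y|^2},
\qquad s=\frac1{e^{2t}-1}.
\]
Substituting $e^{-2t}=\frac{s}{1+s}$ and using $1+s\le e^s$, we obtain
\[
\frac12\int_0^\infty e^{-2t}K_t(x,y)\,dt
\ge\frac14\int_0^\infty\frac{e^{-\frac s4|x-y|^2}}{(1+s)^2}\,ds
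\ge\frac14\int_0^\infty e^{-\frac s4(8+|x-y|^2)}ds
=\frac1{8+|x-y|^2}.
\]
Together with \eqref{eq:exact}, this proves \eqref{eq:two} for regular $f$.

For general $f$, take $f_j$ as in \S\ref{sec:reg} and set $v_j=\nabla f_j/f_j$. We have shown that
\[
\int f_j\log f_j\,d\gamma+\iint\frac{|v_j(x)-v_j(y)|^2}{8+|x-y|^2}f_j(x)f_j(y)\,d\gamma(x)d\gamma(y)\le\frac12\I(f_j).
\]
The first integrand is at least $-1/e$, the second is nonnegative, and $v_j\to v$ almost everywhere on $\{f>0\}$. Fatou's lemma and \eqref{eq:approx} now give \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The second inequality is \eqref{eq:grad}. The first is standard. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{Villani} and truncation, $W_1(fd\gamma,d\gamma)$ is the supremum of $\int\varphi\,(f-1)d\gamma$ over bounded $1$-Lipschitz functions $\varphi$. For such $\varphi$ and regular $f$, integration by parts and \eqref{eq:OU} give
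\begin{align*}
\int\varphi\,(f-1)\,d\gamma
&=-\int_0^\infty\!\!\int\varphi\,LP_tf\,d\gamma\,dt\\
&=\int_0^\infty e^{-t}\int\nabla\varphi\cdot P_t(\nabla f)\,d\gamma\,dt
\le\int|\nabla f|\,d\gamma.
\end{align*}
This bound extends to general $f$ by \eqref{eq:approx}.
\end{proof}

\end{document}
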